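\documentclass[times,sort&compress,3p,12pt]{elsarticle}
\journal{}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\rd}{{\rm d}}
\newcommand{\e}{\varepsilon}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{The finite population correction for sequential categorical sampling: deficiency bounds uniform in the stopping rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A population of $N$ objects is divided into a fixed number of categories, whose unknown proportions are bounded away from zero. Consider all sequential plans that sample without replacement and leave at least $r\leq N/2$ objects unseen. It is shown that each of them is within Le Cam distance $\OO(N^{-1/3}+r^{-1/2}\log^4N)$ of a sequential plan for an infinite population, a sample size $t$ being replaced by approximately $Nt/(N-t)$. The converse holds for infinite population plans with at most $N(N-r)/r$ draws. The bound is optimal apart from the logarithm. In particular, when $r\geq N^{2/3}\log^8N$, the worst-case distance has exact order $N^{-1/3}$. For inverse sampling with a sampling fraction bounded away from one, an explicit plan approximates the multivariate inverse hypergeometric experiment within $\OO(N^{-1/2})$. When the number of failures is proportional to $N$, no infinite population plan achieves a better order, and no negative multinomial experiment is asymptotically equivalent to it.
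\end{abstract}

\begin{keyword}
comparison of experiments \sep deficiency \sep finite population correction \sep multivariate inverse hypergeometric distribution \sep optimal stopping \sep sequential sampling
\MSC[2020]{Primary: 62B15, 62L15; Secondary: 60G40, 62D05, 62E20}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In inverse sampling, objects are drawn and sorted into $d+1$ categories until $n$ of them, called failures, have fallen in the last category. The counts are multivariate inverse hypergeometric (MIH) if the draws are made without replacement from $N$ objects. They are negative multinomial (NM) if the population is infinite. Ouimet \cite{Ouimet2023} asked how much information is lost by using the second model in place of the first, and obtained a Hellinger bound of order $n/\sqrt N$. The question arises for every stopping rule. Polls, audits and lot inspections sample a finite population sequentially \cite{Lai1979,WaudbySmith2020}, while most of sequential analysis is developed for independent observations.

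\vspace{2mm}
The comparisons of distributions in \cite{Diaconis1980,Ouimet2021,Ouimet2023} require a vanishing sampling fraction. So do the normal approximations of finite population experiments in \cite{Ouimet2021,Ouimet2023}, which build on \cite{Carter2002,Genest2023}. For larger fractions, the classical variance formula suggests that $t$ draws without replacement are worth
\[
t^{\star}=\frac{Nt}{N-t}
\]
independent draws. This is also the time change by which Doob \cite{Doob1949} turned a Brownian bridge into a Brownian motion. The work closest to the present one is that of Lai \cite{Lai1979}, who analyzed sequential tests for finite populations by weak convergence and proposed a general heuristic principle of finite population correction for sequential procedures. Orderings of sequential experiments are studied in \cite{Greenshtein1996,Li2026}.

\vspace{2mm}
This paper proves a finite population correction that is uniform over stopping rules and over decision problems with losses in $[0,1]$. As in \cite{Ouimet2023}, the proportions are bounded below by a constant $b>0$, so the number of categories is bounded. For plans that leave at least $r$ objects unseen, the worst-case error lies between constant multiples of $N^{-1/3}+r^{-1/2}$ and $N^{-1/3}+r^{-1/2}\log^4N$ (Theorems~\ref{thm:1} and~\ref{thm:2}). The sampling fraction may thus tend to one. The cube root has a simple origin. After $t$ draws, ignoring the correction costs $t/N$, while rounding the corrected counts to integers costs $t^{-1/2}$. A suitable stopping rule prevents the rounding errors from averaging out, and the two costs meet at $t=N^{2/3}$.

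\vspace{2mm}
For inverse sampling, the correction replaces the fixed quota of $n$ failures by one that grows at rate $n/N$ per draw. When the sampling fraction stays away from one, this leads to an explicit approximation with error $\OO(N^{-1/2})$. When $n$ is proportional to $N$, this order is optimal, and no adjustment of the number of failures makes the NM model asymptotically equivalent to the MIH model (Theorem~\ref{thm:3}).

\vspace{2mm}
The upper bound in Theorem~\ref{thm:1} is reduced by duality to a comparison of two optimal stopping problems (Proposition~\ref{prop:1}). Smoothing a supersolution is a familiar device in such comparisons, see Krylov \cite{Krylov2000}; for random walk approximations of stopping problems, see Lamberton \cite{Lamberton2002}. Here only one derivative of the value function is controlled. The other two derivatives that are needed come from the stopping rule, whose continuation probability is shown to be regular on average for every rule.

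\vspace{2mm}
Section~\ref{sec:definitions} fixes the notation, Section~\ref{sec:main} contains the statements, and Section~\ref{sec:proofs} the proofs.

\section{Definitions}\label{sec:definitions}

Fix $d\in\N$, put $D=d+1$, and fix $b\in(0,1/D)$. For a vector $x$, let $|x|$ be the sum of its coordinates and $\|x\|$ its Euclidean norm. The unit vectors are $e_1,\dots,e_D$. The parameter set is
\[
\Theta_b=\big\{p\in N^{-1}\N^D:\ |p|=1,\ \min\nolimits_i p_i\geq b\big\},
\]
and $q=p_D$. In the finite and the infinite population respectively, the first $|k|$ draws have counts $k\in\N_0^D$ with probability
\[
P_p(k)=\binom{N}{|k|}^{-1}\prod_{i=1}^D\binom{Np_i}{k_i},\qquad Q_p(k)=|k|!\prod_{i=1}^D\frac{p_i^{k_i}}{k_i!}.
\]

A \emph{plan} is a possibly randomized stopping time $\tau$ for the sequence of observed categories. It does not depend on $p$. It is at most $N$ in the finite population, and almost surely finite in the infinite one. Given that the first $|k|$ draws have counts $k$, all their orderings are equally likely in both models. The conditional probabilities $m(k)$ of $\{\tau=|k|\}$ and $c(k)$ of $\{\tau>|k|\}$ therefore depend only on the plan. Extended by zero to $\Z^D$, they satisfy
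\begin{equation}\label{eq:plan}
m(0)+c(0)=1,\qquad |k|\,m(k)=\sum_{i=1}^Dk_i\{c(k-e_i)-c(k)\}.
\end{equation}
Conversely, a nonnegative solution of \eqref{eq:plan} with $c(k)=0$ for $|k|\geq H$ is realized by the plan that stops at $k$ with probability $m(k)/\{m(k)+c(k)\}$. Hence the functions $m$ of the plans bounded by $H$ form a compact convex set.

\vspace{2mm}
The terminal counts are sufficient, so a plan generates the experiments
\[
\sP(\tau)=\{mP_p\}_{p\in\Theta_b},\qquad \sQ(\tau)=\{mQ_p\}_{p\in\Theta_b}.
\]
If $\tau_n$ is the time of the $n$-th failure, then $\sP(\tau_n)$ and $\sQ(\tau_n)$ are the MIH and NM experiments.

\vspace{2mm}
The deficiency $\delta(\mathscr E,\mathscr F)$ is the infimum, over Markov kernels, of the largest total variation distance between the image of a law of $\mathscr E$ and the corresponding law of $\mathscr F$. The Le Cam distance $\Delta$ is the larger of the two deficiencies. By Le Cam's randomization criterion \cite[Chapter~6]{Torgersen1991}, $\Delta(\mathscr E,\mathscr F)$ is the supremum of the absolute difference between the Bayes risks in $\mathscr E$ and $\mathscr F$, over all priors and all finite decision problems with losses in $[0,1]$.

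\vspace{2mm}
The sample sizes of a finite population plan $\tau<N$ and an infinite population plan $\sigma$ are compared through
\[
\beta(\tau,\sigma)=\max_{p\in\Theta_b}\ \sup_g\big|\EE_p\,g\{\log(1+\tau^{\star})\}-\EE_p\,g\{\log(1+\sigma)\}\big|,
\]
where $\tau^\star=N\tau/(N-\tau)$ and $g$ ranges over the $1$-Lipschitz functions from $\R$ to $[0,1]$.

\vspace{2mm}
Constants implied by $\OO$, $\lesssim$ and $\asymp$ depend only on $b$ (note that $d<1/b$), and also on $\gamma$ in the proof of Theorem~\ref{thm:3}. In limit arguments, they may depend on the sequence considered.

\section{Results}\label{sec:main}

For a prior $\pi$ on $\Theta_b$, write $\|w\|_\pi=\sum_p\pi_p|w_p|$. Call $\Psi:[0,\infty)\times[0,\infty)^{\Theta_b}\to[0,\infty)$ a \emph{payoff} if it is positively homogeneous of degree one in its second argument and, for some prior $\pi$,
\[
|\Psi(t,w)-\Psi(t,v)|\leq\|w-v\|_\pi,\qquad |\Psi(t,w)-\Psi(s,w)|\leq\|w\|_\pi\Big|\log\frac{1+t}{1+s}\Big|.
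\]
With $P(k)=(P_p(k))_p$ and $Q(k)=(Q_p(k))_p$, the values of a plan in the two models are
\[
J_P(\tau,\Psi)=\sum_km(k)\,\Psi\{|k|^{\star},P(k)\},\qquad J_Q(\tau,\Psi)=\sum_km(k)\,\Psi\{|k|,Q(k)\}.
\]
The first result compares the optimal values.

\begin{proposition}[Optimal stopping values]\label{prop:1}
For all integers $1\leq r\leq N/2$ and every payoff $\Psi$,
\[
\Big|\max_{\tau\leq N-r}J_P(\tau,\Psi)-\max_{\sigma\leq(N-r)^{\star}}J_Q(\sigma,\Psi)\Big|\lesssim N^{-1/3}+r^{-1/2}\log^4N.
\]
\end{proposition}

Payoffs need not be convex. This is what allows a single plan to be selected for all decision problems and for both deficiencies.

\begin{theorem}[Sequential finite population correction]\label{thm:1}
Let $1\leq r\leq N/2$. For every plan $\tau\leq N-r$ there is a plan $\sigma\leq(N-r)^{\star}$, and for every plan $\sigma\leq(N-r)^{\star}$ there is a plan $\tau\leq N-r$, such that
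\[
\Delta\{\sP(\tau),\sQ(\sigma)\}+\beta(\tau,\sigma)\leq C_b\,\big(N^{-1/3}+r^{-1/2}\log^4N\big),
\]
where $C_b$ depends only on $b$.
\end{theorem}

Neither exponent can be improved, even if the approximating plan is free to use any sample size.

\begin{theorem}[Lower bounds]\label{thm:2}
There are positive constants $a_b$ and $r_b$ such that the following hold for all sufficiently large $N$.
\begin{enumerate}
\item[(a)] Some plan $\tau\leq N^{2/3}$ satisfies $\Delta\{\sP(\tau),\sQ(\sigma)\}\geq a_bN^{-1/3}$ for every plan $\sigma$.
\item[(b)] Some plan $\sigma\leq N^{2/3}$ satisfies $\Delta\{\sP(\tau),\sQ(\sigma)\}\geq a_bN^{-1/3}$ for every plan $\tau$.
\item[(c)] If $r_b\leq r\leq N/2$, the constant plan $\tau=N-r$ satisfies $\Delta\{\sP(\tau),\sQ(\sigma)\}\geq a_br^{-1/2}$ for every plan $\sigma$.
\end{enumerate}
\end{theorem}

The next statement combines the two theorems, part (c) being applied with $\max(r,\lceil r_b\rceil)$.

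\begin{corollary}\label{cor:1}
Let $\mathcal H_{N,r}$ be the Hausdorff distance, with respect to $\Delta$, between the classes $\{\sP(\tau):\tau\leq N-r\}$ and $\{\sQ(\sigma):\sigma\leq(N-r)^{\star}\}$. For large $N$ and $1\leq r\leq N/2$,
\[
N^{-1/3}+r^{-1/2}\lesssim\mathcal H_{N,r}\lesssim N^{-1/3}+r^{-1/2}\log^4N.
\]
In particular, $\mathcal H_{N,r}\asymp N^{-1/3}$ when $N^{2/3}\log^8N\leq r\leq N/2$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:1} carries sequential tests, confidence sets and estimators with bounded loss from either model to the other. Their risk functions change by at most the stated error, uniformly on $\Theta_b$. The matching plan comes from a minimax argument and is not explicit in general. Whether the factor $\log^4N$ can be removed is left open.
\end{remark}

For inverse sampling, a matching plan can be written down. In the \emph{moving quota plan} $\sigma_n$, a quota starts at $n$. At every draw, it is raised by one with probability $n/N$, independently of everything else. Sampling stops as soon as the number of failures equals the quota.

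\begin{theorem}[Inverse sampling]\label{thm:3}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\gamma\in(0,1)$ and $1\leq n\leq\gamma bN$. Take $\sigma=\sigma_n$ if $n\geq\sqrt N$, and $\sigma=\tau_n$ otherwise. Then
\[
\Delta\{\sP(\tau_n),\sQ(\sigma)\}\leq C_{b,\gamma}\,N^{-1/2}.
\]
\item[(b)] If $n/N\to\alpha\in(0,b)$, then
\[
\liminf_{N\to\infty}\sqrt N\,\inf_\sigma\Delta\{\sP(\tau_n),\sQ(\sigma)\}>0,\qquad \liminf_{N\to\infty}\ \inf_{n'\in\N}\Delta\{\sP(\tau_n),\sQ(\tau_{n'})\}>0,
\]
where the first infimum is over all plans.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

Write $\nabla_ia(k)=a(k)-a(k-e_i)$. Let $\rho$ be the product of centered cubic B-splines, in dimension $D$ or $d$ as required. It is a symmetric $C^2$ probability density supported on $\{\|y\|_\infty\leq2\}$, and
\[
\sum_k\rho(y-k)=1,\qquad\sum_kk\,\rho(y-k)=y.
\]
For $j=1,2$, the derivative $\partial_i^j\sum_ka(k)\rho(y-k)$ is a convex combination of the numbers $\nabla_i^ja(k)$ with $\|k-y\|_\infty\leq2$.

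\begin{proof}[\bf Proof of Proposition~\ref{prop:1}]
All values lie in $[0,1]$, so one may assume that $N$ is large and $r\geq\log^8N$. Put
\[
\e=N^{-1/3},\qquad\mu=r^{-1/2}\log^2N,\qquad\zeta=r^{-1/2}\log^4N,\qquad\theta_*=r/(N-r).
\]
Call either model the first and the other the second. In this proof, a prime always refers to the second model. For the finite population, set $\iota=1$, $\lambda(t)=t^\star$ and $H=N-r$. For the infinite one, set $\iota=0$, $\lambda(t)=t$ and $H=\lfloor(N-r)^\star\rfloor$. In both cases $N/\lambda(t)=N/t-\iota$, and $H$ is the largest sample size with $\lambda(H)\leq N/\theta_*$.

Fix a payoff $\Psi$ with prior $\pi$, and a plan $(m,c)$ bounded by $H$, with value $J$ in the first model. Let $J'$ be the optimal value in the second model. It suffices to prove that
\begin{equation}\label{eq:goal}
J'\geq J-\OO(\e+\zeta).
\end{equation}

\medskip\noindent\emph{Step 1: Continuous time.}
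In the finite population, let each object be drawn at an independent uniform time in $(0,1)$. In the infinite one, let the draws occur at the points of a Poisson process of rate $N$. In both cases, the ordered times are independent of the sequence of categories. For $h>\iota$, let $K(h)$ be the counts at time $1/h$, and put $\theta=h-\iota$.

The coordinates of $K(h)$ are independent, with laws $\mathrm{Binomial}(Np_i,1/h)$ or $\mathrm{Poisson}(Np_i/h)$. Increasing $h$ thins the draws independently. Thus $hK_i(h)$ is a martingale in $h$, with mean $Np_i$ and variance $Np_i\theta$. Let $f_p(h,\cdot)$ and $\nu(h,\cdot)$ be the mass functions of $K(h)$ and $|K(h)|$. Then $f_p(h,k)$ equals $\nu(h,|k|)$ times $P_p(k)$ or $Q_p(k)$, and differentiation gives
\begin{equation}\label{eq:thinning}
\begin{aligned}
h\,\partial_h\nu(h,t)&=(t+1)\nu(h,t+1)-t\,\nu(h,t),\\
h\,\partial_hf_p(h,k)&=\sum_i(k_i+1)f_p(h,k+e_i)-|k|f_p(h,k).
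\end{aligned}
\end{equation}
Let $1/\eta$ be the time at which the plan stops. The reciprocal of the time of the $t$-th draw has density $t\,\nu(h,t)/h$. So, for $k\neq0$, the joint density of $\eta$ and the terminal counts is $|k|m(k)f_p(h,k)/h$. By homogeneity,
\begin{equation}\label{eq:J}
J=m(0)\Psi(0,\mathbf 1)+\int_\iota^\infty\sum_k\frac{|k|m(k)}{h}\,\Psi\{\lambda(|k|),f(h,k)\}\,\rd h.
\end{equation}

\medskip\noindent\emph{Step 2: Matching the clocks.}
Let $h_0=1/\e$ and $h_1=\iota+(1-\mu)\theta_*$. For $h\in[h_1,h_0]$, define
\[
h'=h+(\iota'-\iota+3\mu\theta_*)\Big\{1-\frac{\theta^2}{(h_0-\iota)^2}\Big\},\qquad\theta'=h'-\iota'.
\]
Then $h'=h$ at $h_0$, and
\begin{equation}\label{eq:clock}
|h'-h|\leq2,\quad\Big|\frac{\rd h'}{\rd h}-1\Big|\lesssim\e^2\theta,\quad\Big|\frac{\theta'}{\theta}-1\Big|\lesssim\mu+\e^2\theta,\quad\theta'\geq(1+\mu)\theta_*.
\end{equation}
For the last inequality, note that $\theta'$ increases with $h$ and equals $\theta_*\{1+2\mu+\OO(\e^2)\}$ at $h_1$. For $x\in\R^D$, put
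\[
z_p=1+\frac{\|x-Np\|}{\sqrt{N\theta}},\qquad\xi_p=\zeta+z_p^3\sqrt{\theta/N},\qquad\varrho=\frac{1+\theta}{\sqrt{N\theta}}\lesssim r^{-1/2}+\sqrt{\theta/N}.
\]
Call $x$ \emph{$p$-typical} if $z_p\leq\log N$, in which case $\xi_p\leq2$. Call two points \emph{near} if their distance is $\OO(1+\theta)$. Their values of $z_p$ then differ by $\OO(\varrho)$. Let $\psi_p(x)$ be the $\mathrm{Normal}_D\{Np,N\theta\,\mathrm{diag}(p)\}$ density when $x$ is $p$-typical, and zero otherwise.

Suppose that $k,l\in\Z^D$ and that $hk$ and $h'l$ are near $x$. Every coordinate of $K(h)$ and $K'(h')$ has variance $\gtrsim\varrho^{-2}\gtrsim\log^8N$. If $x$ is not $p$-typical, Bernstein's inequality shows that $f_p(h,k)$ and $f'_p(h',l)$ are \emph{negligible}, that is, uniformly smaller than every power of $1/N$. Since $H,H'\leq N^2$ and $h,h'\gtrsim1/N$, such terms are only multiplied by polynomial factors and summed or integrated over sets of polynomial size. They are omitted from the inequalities below.

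If $x$ is $p$-typical, then $k_i\asymp N/h$ and $l_i\asymp N/h'$, and
\begin{gather}
h^{-D}f_p(h,k)=\psi_p(x)\,e^{\OO(\xi_p)},\qquad h'^{-D}f'_p(h',l)=\psi_p(x)\,e^{\OO(\xi_p)},\label{eq:local}\\
\frac{f_p(h,k\pm e_i)}{f_p(h,k)}=1+\OO\Big(\frac{hz_p}{\sqrt{N\theta}}\Big),\qquad\frac{f'_p(h',l\pm e_i)}{f'_p(h',l)}=1+\OO\Big(\frac{h'z_p}{\sqrt{N\theta}}\Big),\label{eq:ratio}\\
\frac{N}{\lambda(|k|)}=\theta\{1+\OO(\varrho z_p)\},\qquad\frac{N}{\lambda'(|l|)}=\theta'\{1+\OO(\varrho z_p)\}.\label{eq:size}
\end{gather}
Indeed, Stirling's formula gives the normal approximation with relative error $\OO(\varrho z_p^3)$ in each model. Replacing $\theta'$ by $\theta$ costs $\OO\{(\mu+\e^2\theta)z_p^2\}$, and $\e^2\theta\leq\sqrt{\theta/N}$. This proves \eqref{eq:local}. The ratios in \eqref{eq:ratio} are explicit, and \eqref{eq:size} follows from $h|k|=N+\OO(z_p\sqrt{N\theta})$ and its analogue for $l$.

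By \eqref{eq:clock} and \eqref{eq:size}, one has $\log\{\lambda'(|l|)/\lambda(|k|)\}=\OO(\xi_p)$ and
\begin{equation}\label{eq:horizon}
|l|\leq H'.
\end{equation}
To check \eqref{eq:horizon}, use $\varrho z_p=o(\mu)$ if $\theta\leq4$, and $\theta'\geq3\theta_*$ otherwise. In the same way, $|k|>H$ when $h=h_1$. Hence $\PP_p(\eta<h_1)$ is negligible.

Finally, evaluate $z_p$ and $\xi_p$ at $x=hK(h)$. Doob's inequality gives $\EE_p\sup z_p^3\lesssim1$ on each dyadic interval of values of $\theta$. Summing a geometric series, and using $\sqrt{h_0/N}=\e$, yields
\begin{equation}\label{eq:maximal}
\EE_p\sup_{h_1\leq h\leq h_0}\xi_p\lesssim\e+\zeta.
\end{equation}

\medskip\noindent\emph{Step 3: Every plan is regular on average.}
For $j=1,2$, let
\[
S_j(h,x)=h^{-j}\sum_i\ \sum_{k:\|k-x/h\|_\infty\leq2}|\nabla_i^jc(k)|.
\]
The claim is that, for every $p$,
\begin{equation}\label{eq:regularity}
\int_{h_1}^{h_0}\!\!\int z_p\psi_pS_1\,\rd x\,\rd h\lesssim\e,\qquad\int_{h_1}^{h_0}\!\!\int\psi_pS_2\,\rd x\,\rd h\lesssim\frac{\log N}{N}.
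\end{equation}
Write $f=f_p(h,\cdot)$ in this step, and let $\mathcal E(h)=\sum_kf(k)\sum_ik_i\{\nabla_ic(k)\}^2$. By \eqref{eq:plan} and \eqref{eq:thinning},
\[
h\frac{\rd}{\rd h}\sum_kf(k)c(k)^2=\mathcal E(h)+2\sum_kf(k)c(k)|k|m(k)\geq\mathcal E(h),
\]
so $\int\mathcal E(h)h^{-1}\rd h\leq1$. By \eqref{eq:local}, $\int\psi_pS_1^2\,\rd x\lesssim\mathcal E(h)/(Nh)$. The Cauchy--Schwarz inequality now bounds the first integral in \eqref{eq:regularity} by $\OO(\sqrt{h_0/N})=\OO(\e)$.

For the second, \eqref{eq:local} and the discrete product rule give
\begin{equation}\label{eq:leibniz}
\begin{aligned}
N\int\psi_pS_2\,\rd x&\lesssim\frac N{h^2}\sum_i\sum_kf(k)\,|\nabla_i^2c(k+e_i)|\\
&\lesssim\frac N{h^2}\sum_i\Big[\|\nabla_i^2f\|_1+\|\nabla_ic\,\nabla_if\|_1+\|\nabla_i^2\{(1-c)f\}\|_1\Big],
\end{aligned}
\end{equation}
where $\|\cdot\|_1$ is the norm of $\ell^1(\Z^D)$. A binomial or Poisson mass function $a$ with variance $v$ satisfies
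\begin{equation}\label{eq:heat}
\|\nabla^2a\|_1\lesssim(1+v)^{-1}.
\end{equation}
This is trivial for $v\leq1$. Otherwise, write $a=a_1*a_2$ with factors of the same type and comparable variances. By unimodality, $\|\nabla a_j\|_1=2\max a_j\lesssim v^{-1/2}$, and \eqref{eq:heat} follows.

By \eqref{eq:heat}, the first term in \eqref{eq:leibniz} contributes $\OO(1/\theta)$. By \eqref{eq:ratio} and Cauchy--Schwarz, the second contributes $\OO[\{\mathcal E(h)/(h\theta)\}^{1/2}]$. Both have integral $\OO(\log N)$ over $[h_1,h_0]$.

For the third term, note that $\{1-c(k)\}f(k)=\PP_p\{\eta\geq h,K(h)=k\}$. Condition on the history up to the stopping time $s_0=1/\eta$, and put $s=1/h\geq s_0$. The increments of the counts between $s_0$ and $s$ are independent across categories. In the infinite population, they are Poisson with variance $Np_i(s-s_0)$. In the finite one, they are binomial with variance
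\[
R_i\,(s-s_0)(1-s)/(1-s_0)^2,
\]
where $R_i$ is the number of objects of category $i$ left at time $s_0$. Outside an event of negligible probability, $R_i\geq Np_i(1-s_0)/4$ simultaneously for all $s_0\leq1/h_1$. This follows from Chernoff's bound at the times $1-2^{-j}$, monotonicity, and $N(1-1/h_1)\gtrsim r$. The variance is then $\gtrsim N\min(s-s_0,1-s)$. In either model, the conditional variance $v(s)$ thus satisfies
\[
\int_{s_0}^{1/h_1}\frac{N\,\rd s}{1+v(s)}\lesssim\log N.
\]
Since $|\rd s|=h^{-2}\rd h$, applying \eqref{eq:heat} conditionally and averaging completes the proof of \eqref{eq:regularity}.

\medskip\noindent\emph{Step 4: The value function of the second model.}
Let $g_p(i\mid l)$ be the probability, in the second model, that the next draw has category $i$ when the current counts are $l$. Set it equal to $p_i$ if $l$ is impossible under $p$. Let $g_p(\omega\mid l)$ be the resulting probability of a word $\omega$, of length $|\omega|$. For $l\in\N_0^D$ with $|l|\leq H'$, define
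\[
V(l,w)=\max_\Omega\sum_{\omega\in\Omega}\Psi\{\lambda'(|l|+|\omega|),\,w\,g(\omega\mid l)\}.
\]
Products are taken coordinatewise in $p$, and $\Omega$ ranges over the sets of terminal words of nonrandomized plans bounded by $H'-|l|$. The function $V(l,\cdot)$ is nonnegative, homogeneous and $1$-Lipschitz for $\|\cdot\|_\pi$. Moreover, $V(0,\mathbf 1)\leq J'$ and $V(l,w)\geq\Psi\{\lambda'(|l|),w\}$. If $|l|<H'$, then
\[
V(l,w)\geq\sum_iV\{l+e_i,w\,g(i\mid l)\}.
\]

For $h>\iota'$, put $u(h,l)=V\{l,f'(h,l)\}$, and extend $u$ by zero to the other $l\in\Z^D$. One has $P_p(l)g_p(i\mid l)=P_p(l+e_i)(l_i+1)/(|l|+1)$ in the finite population, and likewise for $Q_p$ in the infinite one. Homogeneity and the first identity in \eqref{eq:thinning} therefore give
\begin{equation}\label{eq:super}
h\,\partial_hu(h,l)\geq\sum_i(l_i+1)u(h,l+e_i)-|l|\,u(h,l),\qquad l\in\Z^D.
\end{equation}
At $|l|=H'$, this only uses $V\geq0$.

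Let $\kappa=(N\theta)^{-1/2}+r^{-1/2}/(1+\theta)$. The next claim is that, for $h\in[h_1,h_0]$ and $h'l$ near $x$,
\begin{equation}\label{eq:gradient}
\frac{u(h',l)}{h'^D}\lesssim\sum_p\pi_p\psi_p(x),\qquad\frac{|u(h',l+e_i)-u(h',l)|}{h'^{D+1}}\lesssim\kappa\sum_p\pi_pz_p\psi_p(x).
\end{equation}
The first bound follows from $u\leq\|f'\|_\pi$. So does the second if $x$ is typical for no $p$. Otherwise, $l\in\N^D$ and $|l|+1\leq H'$, by \eqref{eq:horizon} applied to $l+e_i$. In view of \eqref{eq:ratio}, it is then enough to show that
\[
|V(l+e_i,w)-V(l,w)|\leq\sum_p\pi_pw_pa_p,
\]
where $a_p\lesssim1$ for all $p$, and $a_p\lesssim h'\kappa z_p$ if $x$ is $p$-typical.

Every $\Omega$ allowed at $l+e_i$ is allowed at $l$. Every $\Omega$ allowed at $l$ is allowed at $l+e_i$ once it is cut at length $n_0=H'-|l|-1$. There are thus three changes to bound. Each contributes $\OO(1)$ to every $a_p$, and the following bounds hold when $x$ is $p$-typical.

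(i) Shifting the sample size by one changes $\log(1+\lambda')$ by at most $(1+|l|)^{-1}+\iota'/r\lesssim h'\kappa$.

(ii) Cutting merges the $D$ children of certain words of length $n_0$. If the total counts at such a word are $k$, use the identity $\Psi(t,w)=\sum_j\Psi(t,wk_j/|k|)$. Apart from a shift as in (i), the contribution is at most
\begin{equation}\label{eq:cut}
\EE_p\sum_j\big|g_p(j\mid k)-k_j/|k|\big|,
\end{equation}
where $k$ now denotes the random counts $n_0$ draws after $l$. If the second population is infinite, \eqref{eq:cut} is
\[
\lesssim\big\|l-|l|p\big\|/H'+H'^{-1/2}\lesssim z_p\sqrt{\theta/N}\lesssim h'\kappa z_p.
\]
If it is finite, let $Y_t$ be the vector of proportions among the objects left after $t$ further draws. Then $Y_0=p+\OO(z_p/\sqrt{N\theta})$. The vector $Y_{n_0}$ describes a random subset of size $r+1$, so it has mean $Y_0$ and variances $\OO(1/r)$. As $g_p(\cdot\mid k)-k/|k|=(N/|k|)(Y_{n_0}-p)$, the quantity \eqref{eq:cut} is $\OO(z_pr^{-1/2})=\OO(h'\kappa z_p)$.

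(iii) Replacing $g_p(\cdot\mid l)$ by $g_p(\cdot\mid l+e_i)$ contributes at most their $\ell^1$ distance on words of length $n_0$. This is zero in the infinite population. In the finite one, exchangeability shows that it equals $\EE_p|Y_{n_0,i}/Y_{0,i}-1|\lesssim r^{-1/2}\lesssim h'\kappa$.

This proves \eqref{eq:gradient}.

\medskip\noindent\emph{Step 5: Pairing the plan with the value function.}
For $h\in[h_1,h_0]$, define
\[
G(h,x)=\sum_kc(k)\rho(x/h-k),\qquad U(h,x)=h'^{-D}\sum_lu(h',l)\rho(x/h'-l),
\]
and $F(h)=\int GU\,\rd x\geq0$. Then $|\partial_i^jG|\leq S_j$ for $j=1,2$. Put $W_i(x)=x_iU(h,x)$. By \eqref{eq:gradient}, for $y$ near $x$,
\begin{equation}\label{eq:U}
U(h,y)\lesssim\sum_p\pi_p\psi_p(x),\qquad|\partial_iW_i(y)|\lesssim N\kappa\sum_p\pi_pz_p\psi_p(x).
\end{equation}
Set $A_j(h)=\sum_p\pi_p\int z_p\psi_pS_j\,\rd x$. For $a>0$, introduce the operator
\[
\LL_aG(x)=\sum_i\frac{x_i}{a^2}\{G(x-ae_i)-G(x)+a\,\partial_iG(x)\}=\sum_ix_i\int_0^1(1-s)\,\partial_i^2G(x-sae_i)\,\rd s.
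\]

Write $F(h)=\sum_lu(h',l)\int G\{h,h'(l+y)\}\rho(y)\,\rd y$ and differentiate. Using \eqref{eq:super} and summation by parts, one finds that $\rd F/\rd h$ is at least
\[
\sum_lu(h',l)\int\Big[\partial_hG(x)+\frac1{h'}\frac{\rd h'}{\rd h}\sum_i\big[x_i\partial_iG(x)+l_i\{G(x-h'e_i)-G(x)\}\big]\Big]\rho(y)\,\rd y,
\]
where $x=h'(l+y)$. Now $l_i=x_i/h'+\OO(1)$, and $|G(x-h'e_i)-G(x)|\leq h'\int_0^1S_1(h,x-sh'e_i)\,\rd s$. By a translation of $x$ and \eqref{eq:U},
\begin{equation}\label{eq:dF}
\frac{\rd F}{\rd h}\geq\int U\Big(\partial_hG+\frac{\rd h'}{\rd h}\LL_{h'}G\Big)\rd x-\OO(A_1).
\end{equation}

Next, $\partial_hG=-\sum_ix_i\partial_iG/h$. Together with \eqref{eq:plan}, this gives
\begin{equation}\label{eq:source}
\begin{aligned}
(\partial_h+\LL_h)G&=\frac1h\sum_k\rho(x/h-k)\sum_i\frac{x_i}h\{c(k-e_i)-c(k)\}\\
&=\sum_k\frac{|k|m(k)}h\,\rho(x/h-k)+\OO(S_1).
\end{aligned}
\end{equation}
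To compare the two operators, translate $x$ again:
\[
\int U\LL_aG\,\rd x=\sum_i\int_0^1(1-s)\int\partial_i^2G(x)\,W_i(x+sae_i)\,\rd x\,\rd s.
\]
Subtract the cases $a=h'$ and $a=h$, and use $|h'-h|\leq2$. Separately, integrate by parts once in the case $a=h'$. By \eqref{eq:U}, the results are
\begin{equation}\label{eq:operators}
\Big|\int U(\LL_{h'}-\LL_h)G\,\rd x\Big|\lesssim N\kappa A_2,\qquad\Big|\int U\LL_{h'}G\,\rd x\Big|\lesssim N\kappa A_1.
\end{equation}
Let $\bar u(h,k)=\int\rho(x/h-k)U(h,x)\,\rd x$. From \eqref{eq:clock} and \eqref{eq:dF}--\eqref{eq:operators},
\[
\frac{\rd F}{\rd h}\geq\sum_k\frac{|k|m(k)}h\,\bar u(h,k)-\OO\big\{(1+\e^2\theta N\kappa)A_1+N\kappa A_2\big\}.
\]
Here $\kappa\lesssim r^{-1/2}$ and $\e^2\theta N\kappa\leq1+r^{-1/2}/\e$. By \eqref{eq:regularity}, $\int A_1\rd h\lesssim\e$ and $\int A_2\,\rd h\lesssim N^{-1}\log^2N$. Since $F(h_1)\geq0$, it follows that
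\begin{equation}\label{eq:F}
F(h_0)\geq\int_{h_1}^{h_0}\sum_k\frac{|k|m(k)}h\,\bar u(h,k)\,\rd h-\OO(\e+\zeta).
\end{equation}

The number $\bar u(h,k)$ is an average of the numbers $(h/h')^Du(h',l)$ with $h'l$ near $hk$. If $x=hk$ is typical for some $p$, each of them is at least $\Psi\{\lambda'(|l|),(h/h')^Df'(h',l)\}$, by \eqref{eq:horizon}. Step~2 and the two Lipschitz properties of $\Psi$ then give
\[
\bar u(h,k)\geq\Psi\{\lambda(|k|),f(h,k)\}-\OO\Big\{\sum_p\pi_p\xi_pf_p(h,k)\Big\}
\]
whenever $m(k)>0$. If $hk$ is typical for no $p$, the right-hand side is negligible. Insert this in \eqref{eq:F}. Because $|k|m(k)f_p(h,k)/h$ is the density of the stopping point, \eqref{eq:maximal} bounds the total error. Thus
\begin{equation}\label{eq:late}
F(h_0)\geq\int_{h_1}^{h_0}\sum_k\frac{|k|m(k)}h\,\Psi\{\lambda(|k|),f(h,k)\}\,\rd h-\OO(\e+\zeta).
\end{equation}

\medskip\noindent\emph{Step 6: The first draws.}
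For $h\geq h_0$, let $I(h)=\sum_kc(k)u(h,k)$. By \eqref{eq:plan} and \eqref{eq:super},
\[
\frac{\rd I}{\rd h}\geq\sum_k\frac{|k|m(k)}{h}\,u(h,k).
\]
Also, $I(\infty)=c(0)V(0,\mathbf 1)$. Hence
\begin{equation}\label{eq:early}
J'\geq V(0,\mathbf 1)\geq m(0)\Psi(0,\mathbf 1)+\int_{h_0}^\infty\sum_k\frac{|k|m(k)}h\,u(h,k)\,\rd h+I(h_0).
\end{equation}
At $h_0$ one has $h'=h$ and $F(h_0)=\sum_kc(k)\bar u(h_0,k)$. So \eqref{eq:gradient} and \eqref{eq:local} give
\[
|I(h_0)-F(h_0)|\lesssim h_0\kappa\lesssim\e+r^{-1/2}.
\]
Furthermore, whenever $m(k)>0$,
\[
u(h,k)\geq\Psi\{\lambda(|k|),f(h,k)\}-\|f(h,k)-f'(h,k)\|_\pi-\frac{2|k|}N\|f(h,k)\|_\pi.
\]
For $|k|\leq N/2$, this follows from the Lipschitz properties of $\Psi$. For larger $|k|$, the right-hand side is nonpositive.

In \eqref{eq:early}, the last error term integrates to at most $2\,\EE|K(h_0)|/N=2\e$. The other integrates to at most twice the largest total variation distance between the histories of the two models up to time $\e$. Given $K(h_0)$, these histories have the same law. The total variation distance between $\mathrm{Binomial}(M,\e)$ and $\mathrm{Poisson}(M\e)$ is at most $\e$ for every $M$ \cite{Barbour1984}, so this error is at most $2D\e$.

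Combining \eqref{eq:J}, \eqref{eq:late} and \eqref{eq:early}, and recalling that $\PP_p(\eta<h_1)$ is negligible, proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:1}]
Let $\epsilon_N$ be the bound in Proposition~\ref{prop:1}, constant included, and fix $\tau\leq N-r$. Then
\[
\sup_\Psi\ \min_{\sigma\leq(N-r)^\star}\{J_P(\tau,\Psi)-J_Q(\sigma,\Psi)\}\leq\epsilon_N.
\]
The payoffs form a convex set, as one sees by mixing their priors. The expression in braces is linear in $\Psi$. It is affine and continuous in the function $m$ of $\sigma$, which ranges over a compact convex set. By the minimax theorem \cite{Fan1953}, the supremum and the minimum can be interchanged. So a single $\sigma$ satisfies $J_P(\tau,\Psi)-J_Q(\sigma,\Psi)\leq\epsilon_N$ for all $\Psi$.

If $\Psi$ is a payoff with prior $\pi$, so is $\{\|w\|_\pi-\Psi(t,w)\}/2$. The payoff $\|w\|_\pi$ has value one for every plan. Therefore
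\[
|J_P(\tau,\Psi)-J_Q(\sigma,\Psi)|\leq2\epsilon_N\quad\text{for all payoffs }\Psi.
\]
For a loss $\ell$ with values in $[0,1]$, the payoff $\max_a\sum_p\pi_p\{1-\ell(a,p)\}w_p$ has value one minus the Bayes risk. The randomization criterion gives $\Delta\{\sP(\tau),\sQ(\sigma)\}\leq2\epsilon_N$. The payoffs $w_p\,g\{\log(1+t)\}$ give $\beta(\tau,\sigma)\leq2\epsilon_N$. The converse is proved by exchanging the two models.
\end{proof}

The lower bounds of order $r^{-1/2}$ and $N^{-1/2}$ rest on the following lemma. It uses a linear relation that the log-likelihood of every infinite population plan satisfies.

\begin{lemma}\label{lem:1}
Consider a sequence along which $r\to\infty$, $r\leq N$, and $p\in\Theta_b$ converges to a vector $p^\circ$ with $\min_ip^\circ_i>b$ and $p_1^\circ<p_2^\circ$. Suppose that, in the finite population and under $p$, the terminal counts of a plan $\tau$ satisfy $K_i=\phi Np_i+\OO_\PP(\sqrt r)$ for $i=1,2$. Here $\phi\in(0,1)$ is deterministic, with $\phi\asymp1$ and $N(1-\phi)\asymp r$. Then
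\[
\liminf\sqrt r\,\inf_\sigma\Delta\{\sP(\tau),\sQ(\sigma)\}>0.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:1}]
Put $A=Np_1$, $B=Np_2$ and $s=\lfloor\sqrt r\rfloor$. Consider the parameters $p+u(e_1-e_2)/N$ for $0\leq u\leq3s$. Under any infinite population plan, the log-likelihood belongs to the space $\mathcal V$ spanned by $1$, $\log(A+u)$ and $\log(B-u)$. This space is the kernel of
\[
\mathcal D\ell=\frac{\rd^2}{\rd u^2}\Big\{(A+u)(B-u)\frac{\rd\ell}{\rd u}\Big\}.
\]
As $s/N\to0$, it has a basis that converges to $1,v,v^2$ in the variable $v=u/s$. Hence there are coefficients $(a_0,\dots,a_3)\to(-1,3,-3,1)$ such that $\sum_ja_j\ell(js)=0$ for all $\ell\in\mathcal V$.

In the finite population, up to a constant,
\[
\ell(u)=\sum_{0\leq j<K_1}\log(A+u-j)+\sum_{0\leq j<K_2}\log(B-u-j).
\]
Uniformly in $u$, the derivative of $\ell$ is the difference of two sums, each equal to $-\log(1-\phi)+\OO_\PP(r^{-1/2})$. Thus $\ell(u)-\ell(0)=\OO_\PP(1)$. Direct differentiation gives
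\[
\mathcal D\ell(u)=2\sum_{0\leq j<K_1}\frac{j(A+B-j)}{(A+u-j)^3}-2\sum_{0\leq j<K_2}\frac{j(A+B-j)}{(B-u-j)^3}.
\]
Uniformly in $u$, the first sum is
\[
\{1+o_\PP(1)\}\int_0^\phi\frac{y\,\{(A+B)/A-y\}}{(1-y)^3}\,\rd y,
\]
and the second is the same with $A$ and $B$ exchanged. Both integrals, as well as their difference, are of order $(1-\phi)^{-2}$. Consequently,
\[
\mathcal D\ell(u)=\{1+o_\PP(1)\}\,\kappa,\qquad\kappa=(A+B)\Big(\frac1A-\frac1B\Big)\frac{\phi^2}{(1-\phi)^2}\asymp\frac{N^2}{r^2}.
\]
Subtract from $\ell$ the element of $\mathcal V$ that agrees with it to second order at zero. Integrating three times shows that the remainder is $\{1+o_\PP(1)\}\kappa u^3/(6AB)$.

Let $\varpi=(\varpi_0,\dots,\varpi_3)$ be the posterior for the uniform prior on $u\in\{0,s,2s,3s\}$. Then $\sum_ja_j\log\varpi_j$ vanishes in $\sQ(\sigma)$. In $\sP(\tau)$, under $p$, it equals $\{1+o_\PP(1)\}\kappa s^3/(AB)$, which is of order $r^{-1/2}$.

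Choose a smooth function $\chi\geq0$, compactly supported in the open simplex, such that $\chi(\varpi)=1$ with probability at least $1/2$ in $\sP(\tau)$ under $p$. Put $\Phi(\varpi)=\chi(\varpi)\sum_ja_j\log\varpi_j$. The expectation of $|\Phi(\varpi)|$ under the prior is zero in $\sQ(\sigma)$ and $\gtrsim r^{-1/2}$ in $\sP(\tau)$.

For a large constant $M$, both $M\|\varpi\|^2$ and $|\Phi(\varpi)|+M\|\varpi\|^2$ are convex and uniformly Lipschitz. Each is a supremum of uniformly bounded affine functions, so its expectation is the optimal Bayes gain of a bounded decision problem. The two expectations of $|\Phi|$ therefore differ by $\OO(\Delta)$, which proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:2}]
For $\tau=N-r$, the counts have variance at most $r$. So Lemma~\ref{lem:1} applies, with $\phi=1-r/N$, along every sequence with $r\to\infty$ and $r\leq N/2$. This proves (c).

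For (a) and (b), put $\e=N^{-1/3}$ and $j_0=\lfloor1/\e\rfloor$. Choose $p\to(1/D,\dots,1/D)$ so that $A=Np_1$ and $B=Np_2$ satisfy $\omega=\log(A/B)\sim\e$. Let $\bar p$ be $p$ with its first two coordinates exchanged. All probabilities below are under $\bar p$. Let $L_t$ be the likelihood ratio of $p$ to $\bar p$ after $t$ draws, and let $L$ be its terminal value.

For $y>0$, the quantity $\EE\min(L,y)/(1+y)$ is the Bayes risk of a test. For $0<v<y$,
\[
(v-|L-y|)_+=2\min(L,y)-\min(L,y-v)-\min(L,y+v).
\]
Therefore
\begin{equation}\label{eq:tent}
\big|\EE^{\sP(\tau)}(v-|L-y|)_+-\EE^{\sQ(\sigma)}(v-|L-y|)_+\big|\leq4(1+y)\,\Delta\{\sP(\tau),\sQ(\sigma)\}.
\end{equation}

Let $Z_t$ be the first count minus the second. In the infinite population, $\log L_t=\omega Z_t$. By Donsker's theorem, $\e Z_{\lfloor sN^{2/3}\rfloor}$ converges in law on compact intervals to a Brownian motion $W_s$ with drift $-1/D$ and variance parameter $2/D$. The same convergence holds in the finite population, because the laws of the first $t$ draws in the two models are within $Dt/N$ in total variation \cite[Theorem~4]{Diaconis1980}.

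In the finite population, $\log L_t$ is $\mathrm{sign}(Z_t)$ times a sum of $|Z_t|$ terms
\[
\log\frac{A-j}{B-j}=\int_B^A\frac{\rd y}{y-j},
\]
with $j$ between the two counts. For $j=\OO(N^{2/3})$, such a term equals $\omega\{1+Dj/N+o(\e)\}$. Hence, for every fixed $T$, uniformly for $t\leq TN^{2/3}$,
\begin{equation}\label{eq:drift}
\omega^{-1}\log L_t=Z_t+Z_t\,t/N+o_\PP(1).
\end{equation}

(a) Stop at the first $t\geq0.4N^{2/3}$ with $Z_t=j_0$, or at $\lfloor0.6N^{2/3}\rfloor$ if that comes first. By \eqref{eq:drift}, with probability bounded away from zero, $\omega^{-1}\log L-j_0\in[1/3,2/3]$ in the finite population. Apply \eqref{eq:tent} with $y-v=e^{\omega j_0}$ and $y+v=e^{\omega(j_0+1)}$. The first expectation is $\gtrsim\e$. The second is zero for every $\sigma$, since $\log L\in\omega\Z$ in the infinite population.

(b) Stop at the first $t$ with $Z_t=j_0$, or at $\lfloor N^{2/3}\rfloor$ if that comes first. In the infinite population, $L=y:=e^{\omega j_0}$ with probability at least some constant $a>0$. Apply \eqref{eq:tent} with this $y$ and $v=\xi\omega$, where $\xi>0$ is a small constant. The second expectation is at least $av$. It remains to choose $\xi$ so that, in the finite population and for large $N$,
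\begin{equation}\label{eq:miss}
\PP(|L_t-y|<v\text{ for some }t\leq N)\leq a/2,
\end{equation}
since the first expectation is then at most $av/2$ for every $\tau$.

As $\log y\to1$, the inequality $|L_t-y|<v$ implies $L_t>1$ and $|\omega^{-1}\log L_t-j_0|\leq\xi$. The process $L_t$ is a nonnegative supermartingale. So the times $t>TN^{2/3}$ contribute at most
\[
\EE\min(1,L_{\lfloor TN^{2/3}\rfloor})\longrightarrow\EE\min(1,e^{W_T}),
\]
and the limit is less than $a/4$ for a large fixed $T$.

For $t\leq TN^{2/3}$, recall that $Z_t$ is an integer. Outside an event of vanishing probability, \eqref{eq:drift} forces $\e Z_t=1+o(1)$ and forces $t/N^{2/3}$ to be within $2\xi$ of an integer. The upper limit of the contribution of these times is thus at most
\[
\PP\{W_s=1\text{ for some }s\in[0,T]\text{ with }\mathrm{dist}(s,\Z)\leq2\xi\}.
\]
As $\xi\downarrow0$, this decreases to $\PP(W_s=1\text{ for some integer }s\leq T)=0$. This proves \eqref{eq:miss}.
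\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:3}]
(a) One may assume that $N$ is large. If $n<\sqrt N$, then $\tau_n\leq2\sqrt N/b$ in the infinite population, except with probability exponentially small in $\sqrt N$. The total variation bound $Dt/N$ quoted above gives the claim.

Now let $n\geq\sqrt N$ and put $a=n/N$. Under $\sigma_n$, the quota minus the number of failures is a random walk started at $n$, with steps in $\{-1,0,1\}$ and drift $a-q\leq-(1-\gamma)b$. By the cycle lemma \cite{Takacs1967}, exactly $n$ of the $t$ cyclic shifts of a sequence of $t$ such steps with sum $-n$ first reach $-n$ at time $t$. The terminal counts $(l,n+j)$, with $l\in\N_0^d$ and $j\in\N_0$, therefore have probability
\begin{equation}\label{eq:quota}
\frac nt\,Q_p(l,n+j)\binom tja^j(1-a)^{t-j},\qquad t=|l|+n+j.
\end{equation}
This law is of the Lagrangian type studied in \cite{Jain1971}.

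Extend all factorials by the gamma function. For $y\in[0,\infty)^d$ with $T=|y|+n<N$, and $j\in\N_0$, put $s=1+j/n$, $t=sT$ and $x=(y,n)/T$. Define
\begin{align*}
M_p(y)&=\frac nT\,P_p(y,n),\qquad g(j\mid y)=\Big(1-\frac TN\Big)\binom tja^j(1-a)^{t-j},\\
\Lambda_p(y,j)&=s^d\,\frac nt\,Q_p(sy,sn)\binom tja^j(1-a)^{t-j}.
\end{align*}
On its lattice support, $M_p$ is the MIH mass function, and \eqref{eq:quota} equals $s^{-d}\Lambda_p(l/s,j)$. The generalized binomial series \cite[Equation~(5.61)]{Graham1994} gives
\[
\sum_{j\geq0}\binom{T+vj}ja^j(1-a)^{T+vj-j}=\frac1{1-va},\qquad v\geq1,\quad va<1.
\]
With $v=T/n$, this shows that $g(\cdot\mid y)$ is a probability mass function. It does not depend on $p$.

Let $Z=1+\sqrt n\,\|x-p\|+\sqrt N\,|j-at|/n$, and consider the region $Z\leq\log^2N$. There, $T\asymp t\asymp n$ and $N-T\asymp N$, and
\begin{equation}\label{eq:tstar}
t/T^\star=1+(j-at)/n=1+\OO(Z/\sqrt N).
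\end{equation}
Put $\tilde x=p-T(x-p)/(N-T)$ and $\mathcal K(x)=\sum_ix_i\log(x_i/p_i)$. The identity
\[
P_p(Tx)=Q_p(Tx)\,Q_p\{(N-T)\tilde x\}/Q_p(Np)
\]
and Stirling's formula yield
\begin{align*}
\log\frac{M_p(y)g(j\mid y)}{\Lambda_p(y,j)}&=\Big(1-\frac d2\Big)\log\frac t{T^\star}+\frac12\sum_i\log\frac{p_i}{\tilde x_i}\\
&\quad+(t-T)\mathcal K(x)-(N-T)\mathcal K(\tilde x)+\OO(1/n).
\end{align*}
The first two terms are $\OO(Z/\sqrt N)$. Since $T^2/(N-T)=T^\star-T$, a Taylor expansion gives
\[
(N-T)\mathcal K(\tilde x)=(T^\star-T)\{\mathcal K(x)+\OO(\|x-p\|^3)\}.
\]
Using \eqref{eq:tstar}, $\mathcal K(x)\lesssim Z^2/n$ and $T^\star-T\lesssim n^2/N$, one obtains
\begin{equation}\label{eq:quota.local}
M_p(y)\,g(j\mid y)=\Lambda_p(y,j)\{1+\OO(Z^3/\sqrt N)\}.
\end{equation}

In the same region, and within a bounded distance of it, the logarithms of $M_p$, $g$ and $\Lambda_p$ have gradients $\OO(Z/\sqrt n)$ and Hessians $\OO(1/n)$ in $y$. Indeed, up to $\OO(1/n)$, their partial derivatives are bounded combinations of
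\[
\log(\tilde x_i/x_i),\qquad\log(p_i/x_i),\qquad\log\{t(1-a)/(t-j)\},
\]
and all the gamma functions that depend on $y$ have arguments $\gtrsim n$. Summation and integration against $\rho$ both reproduce affine functions. At a scale of order one, each operation therefore changes $M_p$, $M_pg$ and $\Lambda_p$ by a factor $1+\OO(Z^2/n)=1+\OO(Z^2/\sqrt N)$.

Under the law \eqref{eq:quota}, evaluate $Z$ at $(l/s,j)$. One has $n\leq\sigma_n\leq Cn$ for a constant $C$, except with probability exponentially small in $n$. Apply Bernstein's maximal inequality up to time $Cn$ to the counts and to the number of quota increases, noting that $an=n^2/N\geq1$. It shows that $Z$ has uniformly exponential tails on $\{\sigma_n\leq Cn\}$. Hence
\begin{equation}\label{eq:moments}
\EE_p(Z^3;\,Z\leq\log^2N)\lesssim1,\qquad\PP_p(Z>\tfrac12\log^2N)\lesssim N^{-1/2}.
\end{equation}

The two kernels are smoothed versions of the jittering and rounding used by Carter \cite{Carter2002}. They return an arbitrary value whenever an intermediate quantity is out of range. Let $Y$ have density $\rho$.

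Given an MIH observation $k$, put $y=k+Y$, draw $j$ from $g(\cdot\mid y)$, and choose $l$ with probability $\rho(sy-l)$. If $(l/s,j)$ lies in the region, the resulting mass at $(l,j)$ is
\[
\int\Big\{\sum_kM_p(k)\rho(y-k)\Big\}g(j\mid y)\rho(sy-l)\,\rd y=s^{-d}\Lambda_p(l/s,j)\{1+\OO(Z^3/\sqrt N)\}.
\]
By \eqref{eq:moments}, the output is within $\OO(N^{-1/2})$ of \eqref{eq:quota} in total variation.

Conversely, given $(l,j)$, put $y=(l+Y)/s$ and choose $k$ with probability $\rho(y-k)$. If $(k,j)$ lies in the region, its mass is
\[
\int\Big\{\sum_l\Lambda_p(l/s,j)\rho(sy-l)\Big\}\rho(y-k)\,\rd y=M_p(k)\,g(j\mid k)\{1+\OO(Z^3/\sqrt N)\}.
\]
Starting from a point of the region, this kernel changes $Z$ by $o(1)$. So \eqref{eq:moments} shows that the law of $(k,j)$ is within $\OO(N^{-1/2})$ of $M_p(k)g(j\mid k)$ in total variation. Discarding $j$ completes the proof of (a).

(b) The MIH counts satisfy $K_i=np_i/q+\OO_\PP(\sqrt N)$. The first claim is thus Lemma~\ref{lem:1} with $r=N$ and $\phi=n/(Nq)$.

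Suppose that the second claim fails. By (a), there is then a subsequence along which
\[
\Delta\{\sQ(\sigma_n),\sQ(\tau_{n'})\}\to0,\qquad n'/N\to\alpha'\in[0,\infty].
\]
Let $p\to p^\circ$ with $\min_ip_i^\circ>b$, and let $\bar p=p+\lfloor\sqrt N\rfloor(e_1-e_2)/N$. Put $v=\sum_i\sqrt{p_i\bar p_i}$ and $\tilde p_i=\sqrt{p_i\bar p_i}/v$. Then $v^N\to e^{-I}$, where $I=(1/p_1^\circ+1/p_2^\circ)/8$.

The Hellinger affinity between $p$ and $\bar p$ in $\sQ(\sigma)$ is $\EE_{\tilde p}(v^\sigma)$. By the law of large numbers, it tends to $\exp\{-I\alpha/(p_D^\circ-\alpha)\}$ for $\sigma_n$, and to $\exp(-I\alpha'/p^\circ_D)$ for $\tau_{n'}$. The affinity is the expectation of a continuous concave function of the posterior, and such a function is a uniform limit of Lipschitz concave functions. The two limits must therefore agree. Thus $\alpha'=\alpha p_D^\circ/(p_D^\circ-\alpha)$ for every $p_D^\circ\in(b,1-db)$. This is impossible, because the right-hand side is strictly decreasing in $p_D^\circ$.
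\end{proof}

\end{document}
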